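\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\av}{\operatorname{av}}

\title{\bf Sharp mediation bounds in cluster-randomized trials: latent independence removes the transport curse of dimensionality at fixed cluster size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a post-treatment confounder, the natural indirect, individual and spillover effects in a cluster-randomized trial depend on an unidentified cross-world law. Their sharp bounds are values of an optimal transport problem whose dimension is the cluster size $N$. For $N\ge5$, general theory gives the rate $I^{-2/N}$ from $I$ clusters. We show that this curse of dimensionality disappears under a structure that nested mixture priors already impose: independence of cluster members given an arbitrary latent variable. We assume a scalar confounder on a bounded interval, conditional densities bounded above, a joint density bounded below, and a transport cost with two bounded derivatives. At every fixed $N$, we then estimate the bounds with error $O(I^{-1/2})$ plus the error of the fitted cost. No smoothness of the densities in the confounder, limit on the number of latent classes, or regularity of the transport map is needed. With $d$ continuous covariates per person, we need smoothness above $d/2$ in the covariates. The estimator is asymptotically normal when the cost is known. A corrected version is asymptotically normal for finite-valued mediators, under a twist condition and fourth-root conditions on the fitted regressions and their gradients. Lower bounds show that exchangeability alone does not permit the parametric rate when $N\ge9$, and that under latent independence the minimax rate with known cost passes from $I^{-1/2+o(1)}$ to at best logarithmic as $N$ crosses the order $\log I$.
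\end{abstract}

\section{Introduction}
\subsection{Background and literature review}

Mediation analysis in a cluster-randomized trial (CRT) separates the effect that passes through a person's own mediator from the effect that passes through the mediators of peers \citep{VW13,CL26}. If treatment also changes a common cause of mediator and outcome, neither effect is identified. \citet{ODYL} showed that the missing ingredient is the joint law of the cluster's confounder vectors under treatment and control. They varied this law within a one-parameter Gaussian copula family, and modeled the observed data by a nested mixture, the common atoms enriched Dirichlet process (CA-EDP). Later work has developed further sensitivity models \citep{ODL26} or moved to interventional estimands \citep{HCL26}.

The question behind such a sensitivity analysis is what the trial says about natural effects when the cross-world law is left unrestricted. For independent data, the answer is an optimal transport problem \citep{RW26}. In a CRT the objects being transported are vectors with one coordinate per cluster member, and each cluster supplies a single observation.

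Available theory for this situation is discouraging. For smooth costs in dimension $N\ge5$, the empirical transport value converges at rate $I^{-2/N}$, and this cannot be improved beyond logarithmic factors over unrestricted laws \citep{Ch20,MNW24}. Limit theorems centered at the true value cover dimension at most three \citep{Hu24}, or densities whose smoothness grows linearly with the dimension, together with a regular transport potential \citep{MBNW24}. Entropic regularization restores the parametric rate but changes the target \citep{MeNW19}. Mixtures of finitely many smooth product densities can be estimated with dimension-free exponents \citep{VL21}, but we will assume neither finiteness nor smoothness.

\subsection{Motivating example}
\label{sec:example}

Consider a trial without covariates or interference. Person $j$ has a confounder $D_j\in[0,1]$. Given the confounders and the arm $A$, the mediators are independent and binary, with
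\begin{equation}
\label{eq:example}
\Pr(M_j=1\mid \bD,A=1)=\tfrac12,\qquad \Pr(M_j=1\mid \bD,A=0)=\tfrac14(1+2D_j),\qquad Y_j=u(D_j)M_j .
\end{equation}
The natural indirect effect is $(4N)^{-1}\sum_j\E[u\{D_j(1)\}\{1-2D_j(0)\}]$.

Take $u(t)=(2t-1)^2$ and independent uniform confounders in each arm. Every Gaussian copula is invariant under reflection of all coordinates about $1/2$, so every Gaussian copula gives an indirect effect of zero. Monotone rearrangement shows that the sharp bounds are $\pm\frac14\int_0^1t^2(2t-1)\,dt=\pm1/24$. A flat sensitivity curve therefore does not establish robustness.

Now take $u(t)=t$. Up to means that are easy to estimate, the lower bound is $W_2^2(P,Q)/(4N)$, where $W_2$ is the Wasserstein distance and $P,Q$ are the laws of the confounder vector in the two arms. The problem is $N$-dimensional although the regressions are known and involve one person at a time. Summarizing peers by their mean cannot remove this difficulty.

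\subsection{Contributions}

Under the CA-EDP, the covariates and confounders of different people are independent given the latent group of their cluster. Our main result, Theorem \ref{thm:main}, is that this kind of independence removes the curse of dimensionality from the transport problem. It applies to a bounded scalar confounder, under the density bounds and covariate smoothness in Assumption \ref{as:latent}, and to every cost with two bounded derivatives. At each fixed cluster size, the sharp bounds can be estimated to within $O(I^{-1/2})$ plus the error in the cost. The densities may be arbitrarily rough in the confounder, so they cannot themselves be estimated uniformly consistently in $L^1$. Theorem \ref{thm:corrected} gives Wald inference with nonparametrically fitted regressions, for finite-valued mediators under twist and rate conditions. Theorem \ref{thm:lower} shows that latent independence cannot be weakened to exchangeability, and that $\log I$ is the critical order of the cluster size.

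The proof compares two quantities at each resolution $K$, the number of bins per coordinate. The first is statistical. The histogram of a mixture of bounded products has $K^N$ cells, yet it can be estimated with $L^2$ error of order $(K/I)^{1/4}$. This combines the convex hull argument of \citet{LB99} and \citet{RPM05} with product test functions, as in the cut norm of \citet{FK99}. The second is analytic. If a candidate dual solution has optimality gap $\Gamma$, its error at resolution $K$ has $L^2$ norm of order $(\Gamma/K)^{1/2}$ (Theorem \ref{thm:curv}). The gain $K^{-1/2}$ outweighs the loss $K^{1/4}$, and the bias of a dual estimator is $o(I^{-1/2})$ in every fixed dimension.

The closest analytic result is the variance inequality of \citet{DM23} for the quadratic cost. It has no gain in $K$, which our argument needs. Bounding a gradient discrepancy by a duality gap is an idea found in \citet{LN21} and \citet{Ca23}. The global gradient bound in Theorem \ref{thm:curv} is also close to recent work on sharp stability of Brenier maps by M\'erigot and others (see, for example, \citealp{OA26}), and we do not claim it as new for the quadratic cost. Evaluating fitted dual variables on held-out data is the approach of \citet{JLS23}. Our contribution is the bound at each resolution, for costs with no twist condition, and its statistical consequences.

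\section{Structural Assumptions, Causal Estimands, and Sharp Identification}
\subsection{Notation, data structure, and causal estimands}

We observe $I$ independent clusters of size $N\ge2$. Finitely many sizes, or discrete cluster covariates, can be handled by stratifying. A cluster has an arm $A\in\{0,1\}$, and its member $j$ has covariates $Z_j\in[0,1]^d$, a confounder $D_j\in[0,1]$, a mediator $M_j$ and a bounded outcome $Y_j$. The case $d=0$ means that there are no covariates. Bold letters denote cluster vectors, and $\cX=[0,1]^N$.

The potential variables are $\bD(a)$, $\bM(a)$ and $\bY(a,m)$, where the confounders are left at their natural values under $a$. Put
\[
\tau_{aa'}=\frac1N\sum_{j=1}^N\E\,Y_j\{1,M_j(a),\bM_{-j}(a')\}.
\]
The natural indirect, spillover mediator and individual mediator effects are
\[
\mathrm{NIE}=\tau_{11}-\tau_{00},\qquad \mathrm{SME}=\tau_{11}-\tau_{10},\qquad \mathrm{IME}=\tau_{10}-\tau_{00}.
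\]
The natural direct effect is the identified total effect minus the NIE.

\begin{assumption}[Randomization, consistency and positivity]
\label{as:rand}
The arm is independent of the covariates and potential variables. The observed variables are $\bD(A)$, $\bM(A)$ and $\bY\{A,\bM(A)\}$. The conditional laws of $\bM$ given $(A,\bZ,\bD)$ have positive densities with respect to a common product measure.
\end{assumption}

\begin{assumption}[Sequential ignorability and inter-individual independence]
\label{as:si}
Given $\bZ$:
(i) $\bM(0)\perp\bD(1)\mid\bD(0)$;
(ii) $\bY(1,\cdot)\perp\{\bM(0),\bM(1)\}\mid\bD(1)$;
(iii) $M_j(1)\perp\bM_{-j}(0)\mid\bD(1)$ for each $j$.
\end{assumption}

These are the conditions of \citet{ODYL}, with (ii) stated jointly in the two mediator vectors, as the formula for $\tau_{10}$ requires.

\subsection{Sharp identification}

Let $P$ and $Q$ be the laws of a treated and a control cluster. Let $P_z$ and $Q_z$ be the corresponding laws of $\bD$ given $\bZ=z$. We write $x$ for a treated confounder vector and $y$ for a control one, and often suppress $z$. Let $\mu_j(x,m)=\E(Y_j\mid A=1,\bD=x,\bM=m)$, and let $\kappa_a$ be the law of $\bM$ given $\bD$ in arm $a$. Define
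\begin{align*}
t_{11}(x)&=\frac1N\sum_j\int\mu_j(x,m)\,\kappa_1(dm\mid x),\qquad
t_{00}(x,y)=\frac1N\sum_j\int\mu_j(x,m)\,\kappa_0(dm\mid y),\\
t_{10}(x,y)&=\frac1N\sum_j\iint\mu_j(x,m_j,m'_{-j})\,\kappa_1(dm\mid x)\,\kappa_0(dm'\mid y).
\end{align*}
The \emph{cost} $c_z(x,y)$ is $t_{11}-t_{00}$ for the NIE, $t_{11}-t_{10}$ for the SME and $t_{10}-t_{00}$ for the IME. Write $T(c_z;P_z,Q_z)$ for the minimum of $\int c_z\,d\pi$ over couplings $\pi$ of $P_z$ and $Q_z$.

\begin{proposition}
\label{prop:sharp}
Under Assumptions \ref{as:rand} and \ref{as:si}, if $c_z$ is continuous in $(x,y)$, the identified set of the corresponding effect is $[\theta_L,\theta_U]$, where
\[
\theta_L=\E\,T(c_{\bZ};P_{\bZ},Q_{\bZ}),\qquad \theta_U=-\E\,T(-c_{\bZ};P_{\bZ},Q_{\bZ}).
\]
\end{proposition}

This is the clustered counterpart of the characterization in \citet{RW26}, and it follows readily from Theorem 1 of \citet{ODYL}. All proofs are in the Appendix. We treat $\theta_L$ below; replacing $c$ by $-c$ gives $\theta_U$.

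\section{Estimation of the Sharp Bounds}
\subsection{The latent independence model}

Fix $B\ge2$, $\Lambda\ge1$ and $s>d/2$. Let $\cP$ consist of the probability densities that have the form
\begin{equation}
\label{eq:mixture}
p(z,x)=\int\prod_{j=1}^N f_j(z_j,x_j\mid u)\,F(du)
\end{equation}
and satisfy $p\ge B^{-N}$. Here $F$ is any probability measure on any space, and each $f_j(\cdot\mid u)$ is a density bounded by $B$. If $d\ge1$, we also require $z_j\mapsto f_j(z_j,x_j\mid u)$ to have H\"older norm of order $s$ at most $B$. Dependence on $x_j$ and $u$ is only required to be measurable.

\begin{assumption}[Latent independence]
\label{as:latent}
In each arm, the density of $(\bZ,\bD)$ belongs to $\cP$.
\end{assumption}

\begin{assumption}[Smooth cost]
\label{as:cost}
Each $c_z$ belongs to the class $\cC$ of $C^2$ functions on $\cX\times\cX$ that are bounded by $\Lambda$, together with all first and second partial derivatives.
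\end{assumption}

Assumption \ref{as:latent} restricts the two observed laws separately and says nothing about their coupling. It allows nonparametric random effects and infinitely many latent classes, and $F$ need not be identifiable. The smoothness threshold involves the covariate dimension $d$ of one person, although the conditioning variable has dimension $Nd$. Assumption \ref{as:cost} concerns only the mediator and outcome regressions. It allows any pattern of interference within a cluster, and it allows degenerate costs with many optimal couplings.

\subsection{Curvature of the transport problem}

In this subsection we fix $z$, so that $P$ and $Q$ are laws on $\cX$. Call $(\phi,\psi)$ a \emph{conjugate pair} for $c$ if
\[
\phi(x)=\min_y\{c(x,y)-\psi(y)\},\qquad \psi(y)=\min_x\{c(x,y)-\phi(x)\}.
\]
We use Kantorovich duality in the following form \citep[Theorem 5.10]{Vi09}. For continuous $c$, the value $T(c;P,Q)$ is the maximum of $P\phi+Q\psi$ over conjugate pairs. An optimal pair satisfies $\phi(x)+\psi(y)=c(x,y)$ almost surely under every optimal coupling. We normalize pairs by $\int\phi\,dx=0$. For $c\in\cC$, this gives $|\phi|\le2\Lambda$ and $|\psi|\le3\Lambda$.

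Let $E_k$ denote averaging over the dyadic cubes of side $2^{-k}$ in $\cX$. Norms $\|\cdot\|_2$ refer to Lebesgue measure. For a function $f$, and a signed measure $\nu$ identified with its density, define
\[
\|f\|_+=\sup_{k\ge1}2^{k/2}\|E_kf-E_{k-1}f\|_2,\qquad \|\nu\|_-=\sum_{k\ge1}2^{-k/2}\|E_k\nu\|_2 .
\]
If $f,\nu\in L^2$ and $\nu$ has total mass zero, expanding $f$ in martingale differences gives
\begin{equation}
\label{eq:pairing}
\Big|\int f\,d\nu\Big|\le\|f\|_+\|\nu\|_-,\qquad \|f-E_0f\|_2\le\|f\|_+ .
\end{equation}

\begin{theorem}
\label{thm:curv}
Let $c,\tilde c\in\cC$, and let $P$ have a density bounded below by $\omega>0$. Let $\pi$ and $(\phi,\psi)$ be optimal for $(c,P,Q)$, and let $(\tilde\phi,\tilde\psi)$ be any conjugate pair for $\tilde c$. Put
\[
\Gamma=\int(\tilde c-\tilde\phi-\tilde\psi)\,d\pi,\qquad
\Delta=6(\Lambda\Gamma/\omega)^{1/2}+\max_i\|\partial_{x_i}(\tilde c-c)\|_\infty .
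\]
\begin{enumerate}
\item[(a)] We have $\int|\partial_i(\tilde\phi-\phi)|\,dx\le\Delta$ for each $i$, and $\|\tilde\phi-\phi\|_+\le2^{N+1}N\Delta$.
\item[(b)] Suppose also that $\tilde c=c$, that $Q$ has a density bounded below by $\omega$, and that $(\tilde\phi,\tilde\psi)$ is optimal for $(c,\tilde P,\tilde Q)$. If all four laws have square-integrable densities, then
\[
0\le T(c;P,Q)-P\tilde\phi-Q\tilde\psi\le144\cdot4^NN^2\,\frac{\Lambda}{\omega}\,\big(\|\tilde P-P\|_-+\|\tilde Q-Q\|_-\big)^2 .
\]
\end{enumerate}
\end{theorem}

Taking $\tilde c=c$ and $\Gamma=0$ shows that the normalized optimal pair is unique. By the Arzel\`a--Ascoli theorem it depends continuously on $(c,P,Q)$, so the pairs used below are measurable in $z$ and in the data.

\subsection{The estimator and its rate}

By Theorem \ref{thm:curv}(b), it is enough to estimate each confounder law with error $o(I^{-1/4})$ in the weak norm $\|\cdot\|_-$. Let $\PP_n$ be the empirical law of $n$ clusters from one arm. Let $E_k$ act on $x$ only, and let $\mathcal G_k$ be the uniform closure of $\{E_kp:p\in\cP\}$. This set is compact and convex. At each resolution, compute
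\[
\hat g_k=\arg\min_{g\in\mathcal G_k}\big\{\|g\|_2^2-2\PP_ng\big\}.
\]
Then choose $\hat p$, from a countable $L^2$-dense subset of $\cP$, to minimize $\sum_{k\ge1}2^{-k/2}\|E_k\hat p-\hat g_k\|_2$ to within $1/n$. Let $\hat P_z$ be its conditional law given $z$.

We condition on the arm sizes $I_1,I_0$. We take them to be even and at least $\pi_0I$, for a fixed $\pi_0>0$. Constants $C$ depend only on $(B,\Lambda,s,d,\pi_0)$. Define
\[
\eta=\frac1{4N-2}\quad(d=0),\qquad \eta=\frac{\min(s-d/2,\,1/2)}{4N(d+1)}\quad(d\ge1).
\]

\begin{proposition}
\label{prop:weak}
Under Assumption \ref{as:latent}, $\E\|\hat P_{\bZ}-P_{\bZ}\|_-^2\le C^Nn^{-1/2-\eta}$, where $\bZ$ is the covariate vector of a new cluster.
\end{proposition}

Split each arm into two halves. On one half of the trial, compute $\hat P_z$, $\hat Q_z$ and any estimate $\hat c_z\in\cC$ of the cost. Let $(\hat\phi_z,\hat\psi_z)$ be the optimal pair for these estimates. On the other half, add the mean of $\hat\phi_{\bZ}(\bD)$ over treated clusters to the mean of $\hat\psi_{\bZ}(\bD)$ over control clusters. Exchange the halves and average the two results to obtain $\hat\theta_L$.

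Let $\hat\delta$ be the average, over the two fits, of $\int\|\hat c_z-c_z\|_\infty\,P(dz)$. Write $\PP$ and $\QQ$ for the empirical laws of the two arms, and $(\phi,\psi)$ for the true optimal pair as a function of $(\bZ,\bD)$.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:latent} and \ref{as:cost}, for every $N\ge2$,
\begin{equation}
\label{eq:risk}
\E|\hat\theta_L-\theta_L|\le C^NI^{-1/2}+\E\hat\delta .
\end{equation}
Moreover, there is a random variable $R\ge0$ such that
\begin{equation}
\label{eq:linear}
\big|\hat\theta_L-\theta_L-(\PP-P)\phi-(\QQ-Q)\psi\big|\le\hat\delta+R,\qquad
\E R\le C^N\big\{I^{-1/2-\eta}+(\E\hat\delta/I)^{1/2}\big\}.
\end{equation}
Suppose that $N$ is fixed and the cost is known. Let $\hat\sigma_1^2$ and $\hat\sigma_0^2$ be the sample variances of the held-out values of $\hat\phi$ and $\hat\psi$. Then
\[
(\hat\theta_L-\theta_L)\big/(\hat\sigma_1^2/I_1+\hat\sigma_0^2/I_0)^{1/2}\rightsquigarrow\mathrm N(0,1),
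\]
uniformly over laws for which $\mathrm{Var}_P\phi+\mathrm{Var}_Q\psi$ is bounded away from zero.
\end{theorem}

At fixed cluster size, not knowing the two $N$-dimensional confounder laws thus adds only a parametric term to the error. If the mediator and outcome models are parametric with $\hat\delta=O_p(I^{-1/2})$, both endpoints are estimated at rate $I^{-1/2}$. With a known cost, weak duality gives $\E\hat\theta_L\le\theta_L$ even when Assumption \ref{as:latent} fails. As in \citet{JLS23}, misspecifying the confounder model then biases the estimated bounds outward.

\subsection{Inference with nonparametric regressions}

When the regressions are fitted flexibly, $\hat\delta$ is usually of larger order than $I^{-1/2}$. We now remove its first-order contribution. Suppose that the mediator takes finitely many values. Index vectors by the possible values $m$ of $\bM$, and put $W_m=1\{\bM=m\}$ and $b_m(y)=\kappa_0(m\mid y)$. With bars denoting cluster averages, define
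\begin{align*}
V^{11}_m&=\bar Y,\qquad V^{00}_m=\bar\mu(\bD,m)+\frac{1\{\bM=m\}}{\kappa_1(m\mid\bD)}\{\bar Y-\bar\mu(\bD,m)\},\\
V^{10}_m&=\frac1N\sum_j\Big[\mu_j(\bD,M_j,m_{-j})+\frac{1\{\bM_{-j}=m_{-j}\}}{\kappa_1(m_{-j}\mid M_j,\bD)}\{Y_j-\mu_j(\bD,\bM)\}\Big].
\end{align*}
Let $V$ be $V^{11}-V^{00}$, $V^{11}-V^{10}$ or $V^{10}-V^{00}$, according to the effect. With $a(x)=\E(V\mid A=1,\bD=x)$, the cost is $c(x,y)=\langle a(x),b(y)\rangle$. Fit $\hat a$, $\hat b$ and the regressions defining $\hat V$ on the training half, and use $\hat c=\langle\hat a,\hat b\rangle$.

Let $\hat S(x)$ minimize $\hat c(x,\cdot)-\hat\psi$, and let $\hat S'(y)$ minimize $\hat c(\cdot,y)-\hat\phi$, both chosen measurably. The corrected estimator $\tilde\theta_L$ replaces the held-out values of $\hat\phi$ and $\hat\psi$ by
\[
\hat\chi_1=\hat\phi(\bD)+\big\langle\hat V-\hat a(\bD),\hat b\{\hat S(\bD)\}\big\rangle,\qquad
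\hat\chi_0=\hat\psi(\bD)+\big\langle\hat a\{\hat S'(\bD)\},W-\hat b(\bD)\big\rangle .
\]
Write $S,S',\chi_1,\chi_0$ for the same quantities at the truth.

\begin{assumption}[Twist and regression rates]
\label{as:twist}
(i) For some $\lambda>0$ and all arguments,
\[
|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge\lambda|y-y'|,\qquad |\nabla_yc(x,y)-\nabla_yc(x',y)|\ge\lambda|x-x'|.
\]
(ii) The functions $a,b$ are bounded in the $C^1$ norm in the confounder, and $\hat a-a$ and $\hat b-b$ are $o_p(I^{-1/4})$ in that norm, all uniformly in $z$. Also $\hat c_z\in\cC$.
(iii) The vectors $V,\hat V$ are uniformly bounded, $P|\hat V-V|^2=o_p(1)$, and $P|\E(\hat V\mid A=1,\bZ,\bD)-a|=o_p(I^{-1/2})$, with the training half held fixed.
\end{assumption}

\begin{theorem}
\label{thm:corrected}
Let $N$ be fixed and the mediator finite-valued. Under Assumptions \ref{as:latent}--\ref{as:twist},
\[
\tilde\theta_L-\theta_L=(\PP-P)\chi_1+(\QQ-Q)\chi_0+o_p(I^{-1/2}).
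\]
The sample variances of $\hat\chi_1$ and $\hat\chi_0$ are consistent. Wald intervals are therefore asymptotically valid if $\mathrm{Var}_P\chi_1+\mathrm{Var}_Q\chi_0>0$.
\end{theorem}

The bias in (iii) is the usual product of errors in the outcome regression and the mediator probabilities. Assumption \ref{as:twist} asks for no convergence rate for the transport maps, and does not ask that they be continuous. For an example of (i), take binary mediators with control success probability $v(y_j)$, and
\[
\mu_j(x,m)=u_0(x_j)+u_1(x_j)m_j+u_2(x_j)\bar m_{-j}.
\]
All three costs satisfy (i) when $v'$ and $u_2'$ do not vanish and $\min|u_1'|>\max|u_2'|$. This follows from diagonal dominance and the invertibility of leave-one-out averaging. The condition is stable under small $C^2$ perturbations of the cost.

\section{Limits of Estimation}

The next result shows what latent independence contributes and how large clusters may be. It uses model \eqref{eq:example} with $u(t)=t$, whose cost is known and belongs to $\cC$ for every $N$. Minimax risk refers to $\E|\hat\theta-\theta_L|$ for the NIE, over all estimators.

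\begin{theorem}
\label{thm:lower}
In this model, the following hold for all sufficiently large $I$.
\begin{enumerate}
\item[(a)] Fix $N\ge9$. Over exchangeable confounder densities with values in $[1/2,3/2]$, the minimax risk is at least $c_NI^{-4/N}$ for some $c_N>0$.
\item[(b)] Under Assumption \ref{as:latent}, the minimax risk lies between $C^{-1}(NI)^{-1/2}$ and $C^NI^{-1/2}$. It is thus of order $I^{-1/2}$ for fixed $N$, and equals $I^{-1/2+o(1)}$ when $N=o(\log I)$.
\item[(c)] Under Assumption \ref{as:latent}, if $N\ge C\log I$ for a sufficiently large $C$, the minimax risk is at least $C^{-1}(\log I)^{-2}$.
\end{enumerate}
The lower bounds in (b) and (c) hold even if cluster members are identically distributed given the latent variable.
\end{theorem}

The laws in (a) obey the same upper and lower bounds on the joint density as the laws in $\cP$. The contrast with (b) is therefore due to the representation \eqref{eq:mixture}.

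\section{Concluding Remarks}

Nested mixtures were brought into CRT mediation analysis as flexible descriptions of heterogeneity. Their latent independence has a further consequence. Under the boundedness and smoothness conditions above, it permits a sensitivity analysis over all cross-world couplings at the parametric rate, apart from the error of the regressions.

The results have several limits. The confounder is scalar and bounded, so the normal kernels of the CA-EDP are not literally covered. A binary confounder without continuous covariates leads instead to finite linear programs. Our constants grow exponentially with $N$, and we make no claim about accuracy in trials with a few dozen clusters. We have not given a polynomial-time algorithm for the estimator, or shown that a particular posterior achieves the rate in Proposition \ref{prop:weak}. Finally, if latent independence is imposed jointly across the two worlds, our interval remains valid but we do not claim that it remains sharp.

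\appendix
\section{Technical proofs}

The symbol $\lesssim$ hides a factor of at most $C^N$. In Section \ref{sec:proofcorr}, where $N$ is fixed, the factor may also depend on the constants in Assumption \ref{as:twist}.

\subsection{Proof of Proposition \ref{prop:sharp}}

Fix $z$, and let $\pi$ be the law of $\{\bD(1),\bD(0)\}$. By Assumptions \ref{as:rand} and \ref{as:si}(ii), the mean of $Y_j\{1,M_j(a),\bM_{-j}(a')\}$ given $\{\bD(1),\bM(0),\bM(1)\}$ is $\mu_j\{\bD(1),M_j(a),\bM_{-j}(a')\}$. By (i), the law of $\bM(0)$ given $\bD(1)=x$ is $\int\kappa_0(\cdot\mid y)\pi(dy\mid x)$. Together with (iii), this shows that the conditional effect is $\int c\,d\pi$.

Conversely, take any measurable family of couplings $\pi_z$. Draw $\{\bD(1),\bD(0)\}$ from $\pi_{\bZ}$. Draw $\bM(a)$ from $\kappa_a\{\cdot\mid\bD(a)\}$, independently for the two arms. Put $\bY(a,m)=G_a\{\bZ,\bD(a),m,\xi_a\}$, where the $\xi_a$ are independent uniforms and $G_a$ generates the observed conditional law of the outcome vector. This model satisfies both assumptions and reproduces the observed law.

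Minimizing and maximizing couplings can be selected measurably in $z$, by the measurable maximum theorem. Their mixtures give every intermediate value. \qed

\subsection{Proof of Theorem \ref{thm:curv}}

Write $f=\tilde\phi-\phi$, $\delta_1=\max_i\|\partial_{x_i}(\tilde c-c)\|_\infty$ and $G(x,y)=\tilde c(x,y)-\tilde\phi(x)-\tilde\psi(y)\ge0$. Let $\bar G(x)=\int G(x,y)\,\pi(dy\mid x)$, so that $\int\bar G\,dx\le\Gamma/\omega$.

By conjugacy, $\phi$ and $\tilde\phi$ are $\Lambda$-Lipschitz in each coordinate. Fix a coordinate $i$. The function $u(x)=\Lambda x_i^2/2-\tilde\phi(x)$ is a maximum of functions that are convex in $x_i$. Hence it is convex in $x_i$, and $|\partial_iu|\le2\Lambda$.

\paragraph{Step 1: a pointwise inequality.}
For $\pi$-almost every $(x,y)$, the point $x$ is interior, both $\phi$ and $\tilde\phi$ are differentiable at $x$, and $x$ minimizes $c(\cdot,y)-\phi$. Thus $\partial_{x_i}c(x,y)=\partial_i\phi(x)$. Let $h>0$ satisfy $x\pm he_i\in\cX$. For $t=\pm h$, put $\beta_t=u(x+te_i)-u(x)-t\partial_iu(x)\ge0$. Then
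\begin{align*}
\tilde c(x+te_i,y)-\tilde c(x,y)&\le t\,\partial_i\phi(x)+h\delta_1+\Lambda h^2/2,\\
\tilde\phi(x+te_i)-\tilde\phi(x)&=t\,\partial_i\tilde\phi(x)+\Lambda h^2/2-\beta_t .
\end{align*}
Subtracting gives
\[
0\le G(x+te_i,y)\le G(x,y)-t\,\partial_if(x)+h\delta_1+\beta_t .
\]
Choose $t$ with the sign of $\partial_if(x)$, bound $\beta_t$ by $\beta_h+\beta_{-h}$, and average over $y$ given $x$. For Lebesgue-almost every such $x$,
\begin{equation}
\label{eq:pointwise}
h|\partial_if(x)|\le\bar G(x)+h\delta_1+u(x+he_i)-2u(x)+u(x-he_i).
\end{equation}

\paragraph{Step 2: integration over a cube.}
Let $H\subset\cX$ be a cube of side $r$. Consider a segment $[\alpha,\alpha+r]$ that crosses $H$ in direction $i$, and let $h<r/2$. Along the segment, put $w(t)=u(t+h)-u(t)$, so that $|w|\le2\Lambda h$. The second differences telescope:
\[
\int_{\alpha+h}^{\alpha+r-h}\{w(t)-w(t-h)\}\,dt=\int_{\alpha+r-2h}^{\alpha+r-h}w-\int_\alpha^{\alpha+h}w\le4\Lambda h^2 .
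\]
On the two end pieces, of total length $2h$, use $|\partial_if|\le2\Lambda$. Writing $\av_H$ for the average over $H$, we obtain from \eqref{eq:pointwise}
\[
\av_H|\partial_if|\le h^{-1}\av_H\bar G+\delta_1+8\Lambda h/r .
\]
For $h\ge r/2$ this holds trivially. Taking the infimum over $h>0$ gives
\begin{equation}
\label{eq:local}
\av_H|\partial_if|\le6\big(\Lambda r^{-1}\av_H\bar G\big)^{1/2}+\delta_1 .
\end{equation}
The choice $H=\cX$ proves the first claim of (a).

\paragraph{Step 3: summation at one resolution.}
Changing one coordinate at a time gives $\av_H|f-\av_Hf|\le r\sum_i\av_H|\partial_if|$. Let $H$ be dyadic with $r=2^{1-k}$. Each child of $H$ occupies a fraction $2^{-N}$ of it. Hence, on $H$,
\[
|E_kf-E_{k-1}f|\le2^N\av_H|f-\av_Hf|\le2^NN\big\{6(\Lambda r\av_H\bar G)^{1/2}+r\delta_1\big\}.
\]
Take the $L^2$ norm over all such cubes, and use $\sum_H|H|\av_H\bar G\le\Gamma/\omega$ and $r\le1$. This gives $\|E_kf-E_{k-1}f\|_2\le2^NNr^{1/2}\Delta$, which completes (a).

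\paragraph{Step 4: part (b).}
Put $g=\tilde\psi-\psi$. Here $\Gamma=T(c;P,Q)-P\tilde\phi-Q\tilde\psi=-Pf-Qg$. Optimality for $(\tilde P,\tilde Q)$ gives $\tilde Pf+\tilde Qg\ge0$. Apply (a) to both marginals and use \eqref{eq:pairing}:
\[
\Gamma\le(\tilde P-P)f+(\tilde Q-Q)g\le12\cdot2^NN(\Lambda\Gamma/\omega)^{1/2}\big(\|\tilde P-P\|_-+\|\tilde Q-Q\|_-\big).
\]
Solving for $\Gamma$ proves (b). \qed

\subsection{Proof of Proposition \ref{prop:weak}}

Let $p$ be the true density and $h_k=\hat g_k-E_kp$. Since $h_k$ is constant in $x$ on dyadic cubes of side $2^{-k}$, we have $Ph_k=\int h_kE_kp$. The definition of $\hat g_k$ therefore gives
\begin{equation}
\label{eq:basic}
\|h_k\|_2^2\le2(\PP_n-P)h_k .
\end{equation}

\paragraph{Step 1: product test functions.}
Let $\mathcal V_j$ be a space of bounded functions of $(z_j,x_j)$ with finite dimension $v_j$. Its unit ball in the supremum norm has a $1/2$-net of size at most $5^{v_j}$. Replacing one argument at a time, the supremum of a multilinear form over the $N$ balls is at most $2^N$ times its maximum over the nets. Hoeffding's maximal inequality gives
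\begin{equation}
\label{eq:product}
\E\sup_{g_j\in\mathcal V_j,\ \|g_j\|_\infty\le1}\Big|(\PP_n-P)\prod_jg_j\Big|\lesssim\Big(\frac1n\sum_jv_j\Big)^{1/2}.
\end{equation}
The dimensions enter through their sum. By linearity, the same supremum controls all mixtures of such products and their uniform limits.

\paragraph{Step 2: no covariates.}
Suppose $d=0$. Averaging \eqref{eq:mixture} over dyadic cubes gives a mixture of products of step functions, each with $2^k$ steps and bounded by $B$. By \eqref{eq:basic} and \eqref{eq:product},
\begin{equation}
\label{eq:fine}
\E\|h_k\|_2^2\lesssim(2^k/n)^{1/2}.
\end{equation}
Also $(\PP_n-P)h_k\le\|h_k\|_2\,\xi$, where $\xi$ is the $L^2$ error of the histogram and $\E\xi^2\le2^{kN}/n$. Thus $\E\|h_k\|_2^2\le4\cdot2^{kN}/n$. Use this bound for $k\le k_*=\lfloor(\log_2n)/(2N-1)\rfloor$, and use \eqref{eq:fine} for $k>k_*$. With $\Sigma=\sum_{k\ge1}2^{-k/2}\|h_k\|_2$, Minkowski's inequality gives
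\[
(\E\Sigma^2)^{1/2}\lesssim n^{-1/2}\sum_{k\le k_*}2^{k(N-1)/2}+n^{-1/4}\sum_{k>k_*}2^{-k/4}\lesssim n^{-N/(4N-2)}=n^{-1/4-\eta/2}.
\]

\paragraph{Step 3: covariates.}
Suppose $d\ge1$, and put $\gamma=s-d/2>0$. Let $\Pi_l$ be the orthogonal projection, in one variable $z_j$, onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on dyadic cubes of side $2^{-l}$. Set $\Pi_{-1}=0$. These projections are uniformly bounded in the supremum norm.

By Taylor's theorem, each factor $E_kf_j$ is the uniformly convergent sum of the functions $(\Pi_l-\Pi_{l-1})E_kf_j$, $l\ge0$. The $l$th function has supremum norm at most $C2^{-ls}$, and lies in a fixed space of dimension at most $C2^{k+ld}$. Expand the product of the factors over multi-indices $(l_1,\dots,l_N)$. By \eqref{eq:product}, the expected supremum of the empirical process over the terms with a given multi-index is
\[
\lesssim2^{-s\sum_jl_j}\Big(\frac{2^k}{n}\sum_j2^{l_jd}\Big)^{1/2}\lesssim2^{-\gamma\sum_jl_j}(2^k/n)^{1/2}.
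\]
Summing over all multi-indices shows that \eqref{eq:fine} still holds. Now let $\Pi$ apply $\Pi_L$ in every $z_j$. Summing only over $\max_jl_j>L$ shows that
\[
\zeta=\sup_{g\in\mathcal G_k}|(\PP_n-P)(g-\Pi g)|\quad\text{satisfies}\quad\E\zeta\lesssim2^{-\gamma L}(2^k/n)^{1/2}.
\]

The function $\Pi h_k$ lies in a fixed space of dimension $\lesssim2^{N(k+Ld)}$, and $\|\Pi h_k\|_2\le\|h_k\|_2$. Expanding in an orthonormal basis and using $p\le B^N$ gives $(\PP_n-P)\Pi h_k\le\|h_k\|_2\,\xi$, with $\E\xi^2\lesssim2^{N(k+Ld)}/n$. By \eqref{eq:basic}, $\|h_k\|_2^2\le2\|h_k\|_2\xi+4\zeta$. Hence $\|h_k\|_2^2\le4\xi^2+8\zeta$, and
\[
\E\|h_k\|_2^2\lesssim2^{N(k+Ld)}/n+2^{-\gamma L}(2^k/n)^{1/2}.
\]
Take $L=\lfloor(\log_2n)/\{4N(d+1)\}\rfloor$. Use the last display for $k\le L$, where its first term is at most $n^{-3/4}$, and use \eqref{eq:fine} for $k>L$. Then
\[
(\E\Sigma^2)^{1/2}\lesssim n^{-3/8}+n^{-1/4}\big(2^{-\gamma L/2}+2^{-L/4}\big)\lesssim n^{-1/4-\eta/2}.
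\]

\paragraph{Step 4: conclusion.}
The choice of $\hat p$ and the triangle inequality give
\[
\sum_{k\ge1}2^{-k/2}\|E_k(\hat p-p)\|_2\le2\Sigma+1/n .
\]
Both $p$ and $\hat p$, and their marginals in $z$, take values in $[B^{-N},B^N]$. Moreover $|\hat p(z)-p(z)|\le\|E_k(\hat p-p)(z,\cdot)\|_2$. Dividing by the marginals therefore gives
\[
\|E_k(\hat P_z-P_z)\|_2\lesssim\|E_k(\hat p-p)(z,\cdot)\|_2 .
\]
Minkowski's inequality in $z$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Consider one fit, condition on its training half, and fix $z$. All four conditional densities lie in $[B^{-2N},B^{2N}]$. Put
\[
\epsilon=\|\hat P_z-P_z\|_-+\|\hat Q_z-Q_z\|_-,\qquad\delta=\|\hat c_z-c_z\|_\infty,\qquad f=\hat\phi_z-\phi_z,\qquad g=\hat\psi_z-\psi_z .
\]
Both $\epsilon$ and $\delta$ are $\lesssim1$. Changing the cost from $c_z$ to $\hat c_z$ changes $T$ by at most $\delta$. Theorem \ref{thm:curv}(b), applied with the cost $\hat c_z$, thus gives
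\begin{equation}
\label{eq:bias}
|P_zf+Q_zg|=\big|P_z\hat\phi_z+Q_z\hat\psi_z-T(c_z;P_z,Q_z)\big|\le\delta+C^N\epsilon^2 .
\end{equation}
The covariates have the same law in both arms. We may therefore integrate \eqref{eq:bias} over $z$ and apply Proposition \ref{prop:weak} to bound the conditional bias. The held-out averages have bounded summands, so their conditional standard deviation is at most $CI^{-1/2}$. This proves \eqref{eq:risk}.

For \eqref{eq:linear}, apply Theorem \ref{thm:curv}(a) with $\tilde c=\hat c_z$. By \eqref{eq:bias}, $\Gamma\le2\delta+C^N\epsilon^2$. A function on $[0,1]$ bounded by $\delta$, with second derivative bounded by $2\Lambda$, has first derivative bounded by $2\delta/h+\Lambda h$ for all $h\le1/2$. Hence $\|\nabla(\hat c_z-c_z)\|_\infty\lesssim\delta^{1/2}$, and
\[
\|f\|_++\|g\|_+\lesssim\epsilon+\delta^{1/2}.
\]
The normalization gives $E_0f=0$, so \eqref{eq:pairing} bounds $P_zf^2$ and the variance of $g$ under $Q_z$. Then \eqref{eq:bias} bounds $Q_zg$. Altogether,
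\begin{equation}
\label{eq:l2}
P_zf^2+Q_zg^2\lesssim\epsilon^2+\delta .
\end{equation}

Let $\PP'$ and $\QQ'$ be the held-out empirical laws. The error of this fit equals
\[
(\PP'-P)\phi+(\QQ'-Q)\psi+(Pf+Qg)+\{(\PP'-P)f+(\QQ'-Q)g\}.
\]
The term $Pf+Qg$ is bounded by integrating \eqref{eq:bias}. By \eqref{eq:l2} and Proposition \ref{prop:weak}, the term in braces has expected absolute value $\lesssim I^{-1/2}(I^{-1/2-\eta}+\E\hat\delta)^{1/2}$. Since $\eta\le1/2$, averaging the two fits proves \eqref{eq:linear}.

With a known cost, $\hat\delta=0$. The linear term is a sum of independent bounded variables, so the Berry--Esseen theorem applies uniformly. Boundedness and \eqref{eq:l2} give uniform consistency of the sample variances. \qed

\subsection{Proof of Theorem \ref{thm:corrected}}
\label{sec:proofcorr}

Again condition on one training half, and fix and suppress $z$. Keep $\epsilon,f,g$ as above, but now let $\delta$ be the sum of the $C^1$ errors of $\hat a$ and $\hat b$. We may assume $\delta\le1$. Then $e=\hat c-c$ has $C^1$ norm $\lesssim\delta$. Let $\pi$ and $\hat\pi$ be optimal couplings for $(c,P,Q)$ and $(\hat c,\hat P,\hat Q)$.

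\paragraph{Step 1: consequences of the twist condition.}
At almost every $x$, we have $\nabla\phi(x)=\nabla_xc\{x,S(x)\}$. Likewise $\nabla\hat\phi(x)=\nabla_x\hat c(x,y)$ for every minimizer $y$ of $\hat c(x,\cdot)-\hat\psi$. By Assumption \ref{as:twist}(i), $S(x)$ is unique, $\pi$ is carried by its graph, and every such $y$ satisfies
\begin{equation}
\label{eq:map}
|y-S(x)|\lesssim|\nabla f(x)|+\delta .
\end{equation}
The same condition gives $|S(x)-S(x')|\lesssim|\nabla\phi(x)-\nabla\phi(x')|+|x-x'|$ for almost all $x,x'$.

The function $N\Lambda|x|^2/2-\phi$ is convex and Lipschitz. Its Hessian is a positive semidefinite matrix measure, whose trace has mass $\lesssim1$ by integration along coordinate lines. Hence $\nabla\phi$ is bounded and has total variation $\lesssim1$. The Poincar\'e inequality for functions of bounded variation gives
\[
\|\nabla\phi-E_k\nabla\phi\|_2^2\lesssim\|\nabla\phi-E_k\nabla\phi\|_1\lesssim2^{-k}.
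\]
Put $w(x)=e\{x,S(x)\}$. Writing the variance within a cube as half the mean squared difference over pairs of points, we obtain
\[
\|w-E_kw\|_2^2\lesssim\delta^2\big(4^{-k}+\|\nabla\phi-E_k\nabla\phi\|_2^2\big)\lesssim\delta^22^{-k}.
\]
Thus $\|w\|_+\lesssim\delta$. By \eqref{eq:pairing}, \eqref{eq:map} and the upper bound on the density of $\hat P$,
\begin{equation}
\label{eq:plans}
\int e\,d(\pi-\hat\pi)=(P-\hat P)w+\int[e\{x,S(x)\}-e(x,y)]\,d\hat\pi\lesssim\epsilon\delta+\delta(\|\nabla f\|_1+\delta).
\end{equation}

\paragraph{Step 2: the gap is of second order.}
We have
\[
\Gamma=\int(\hat c-\hat\phi-\hat\psi)\,d\pi=\pi e-Pf-Qg,\qquad0\le\int(c-\phi-\psi)\,d\hat\pi=\hat Pf+\hat Qg-\hat\pi e .
\]
Adding gives $\Gamma\le(\hat P-P)f+(\hat Q-Q)g+(\pi-\hat\pi)e$. By Theorem \ref{thm:curv}(a) and \eqref{eq:plans}, $\Gamma\lesssim(\epsilon+\delta)(\Gamma^{1/2}+\delta)$. Therefore $\Gamma\lesssim(\epsilon+\delta)^2$. Using Theorem \ref{thm:curv}(a) once more, with \eqref{eq:map} and its counterpart for $S'$,
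\begin{equation}
\label{eq:all}
\|f\|_++\|g\|_++P|\hat S-S|+Q|\hat S'-S'|\lesssim\epsilon+\delta .
\end{equation}

\paragraph{Step 3: cancellation.}
We have $P\hat\phi+Q\hat\psi=T(c;P,Q)+\pi e-\Gamma$. Since $y=S(x)$ and $x=S'(y)$ almost surely under $\pi$,
\[
\pi e=P\langle\hat a-a,b\circ S\rangle+Q\langle a\circ S',\hat b-b\rangle+O(\delta^2).
\]
Apart from the bias of $\hat V$, the two correction terms have total mean
\[
P\langle a-\hat a,\hat b\circ\hat S\rangle+Q\langle\hat a\circ\hat S',b-\hat b\rangle .
\]
By \eqref{eq:all}, this equals $-\pi e+O\{\delta(\epsilon+\delta)\}$. Now integrate over $z$. Proposition \ref{prop:weak} and Assumption \ref{as:twist}(ii)--(iii) give
\[
P\hat\chi_1+Q\hat\chi_0=\theta_L+o_p(I^{-1/2}).
\]

Finally, $E_0f=0$ and $|Pf+Qg|=|\pi e-\Gamma|\lesssim\delta+\epsilon^2$ at each $z$. Together with \eqref{eq:all}, boundedness and Assumption \ref{as:twist}(iii), this shows that $\hat\chi_1\to\chi_1$ and $\hat\chi_0\to\chi_0$ in mean square, in probability. Chebyshev's inequality on the held-out half gives the expansion and the consistency of the variances. \qed

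\subsection{Proof of Theorem \ref{thm:lower}}

The mediator and outcome laws given the confounders are known, so only the confounders carry information. Write $P,Q$ for their laws. The cost is $c(x,y)=(4N)^{-1}\sum_jx_j(1-2y_j)$, and hence
\[
4\theta_L=N^{-1}W_2^2(P,Q)+P(\bar x-|x|^2/N)-Q(|y|^2/N).
\]
The last two terms can be estimated with risk $O(I^{-1/2})$, uniformly in $N$. For (a) and (c), it is therefore enough to bound the risk for $W_2^2/N$.

We use Le Cam's method. Suppose that a functional differs by at least $\rho$ between a null law and every member of a family of alternatives. If some mixture of the alternative sample laws is within total variation $1/2$ of the null sample law, the minimax risk is at least $\rho/8$.

\paragraph{Part (a).}
We symmetrize the standard random-sign construction. Let $K\ge N^2$ be the smallest integer with $J=\binom KN\ge I^2$, so that $K=O(I^{2/N})$. Divide $\cX$ into cells of side $1/K$. The cells with $N$ distinct indices have total volume at least $1/2$, and form $J$ orbits under permutations of the coordinates.

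For $\sigma\in\{\pm1\}^J$, let $h_\sigma(x)=\sigma_o\prod_j\sin(2\pi Kx_j)$ on orbit $o$, and let $h_\sigma=0$ elsewhere. Let $P$ be uniform. The null is $Q=P$, and the alternative $Q_\sigma$ has the exchangeable density $1+h_\sigma/2$. The function $h_\sigma$ is $2\pi K\sqrt N$-Lipschitz, and $(Q_\sigma-P)h_\sigma\ge2^{-N-2}$. Thus $W_2^2(P,Q_\sigma)\ge c_NK^{-2}$.

Let $v\le1/(4J)$ be the integral of $h_\sigma^2/4$ over one orbit. For independent uniform $\sigma,\sigma'$, the chi-square divergence of the mixture from the null satisfies
\[
1+\chi^2=\E\Big(1+v\sum_o\sigma_o\sigma'_o\Big)^{I_0}\le\exp(JI^2v^2/2)\le e^{1/32}.
\]
Le Cam's method gives (a).

\paragraph{Part (b).}
The upper bound is \eqref{eq:risk}. For the lower bound, let $P$ be uniform, and let $Q_t$ have independent coordinates with distribution function $F_t(y)=y+t(y^2-y)$. The cost is additive and both laws are products, so the coordinatewise monotone coupling is optimal. This gives
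\[
\theta_L(t)=-\frac18+\frac14\int_0^1F_t^2=-\frac1{24}-\frac t{24}+\frac{t^2}{120}.
\]
Take $t=(4NI)^{-1/2}$. The separation from $t=0$ is at least $t/30$, and $1+\chi^2=(1+t^2/3)^{NI_0}\le e^{1/12}$. This proves (b).

\paragraph{Part (c).}
Put $J=10I^2$ and $K=\lceil8\log(2J)\rceil$, and suppose that $N\ge2048K$. Divide $[0,1]$ into $K$ equal bins. For $\sigma\in\{\pm1\}^K$, let $f_\sigma(t)=1+\frac12\sigma_k\sin(2\pi Kt)$ on bin $k$. Let $P$ be the average of $f_\sigma^{\otimes N}$ over all $\sigma$. The null is $Q=P$. An alternative $Q$ is the average of $f_\sigma^{\otimes N}$ over a list $\sigma^1,\dots,\sigma^J$. All these laws belong to $\cP$.

Draw the entries of the list independently and uniformly. If the control clusters use distinct positions in the list, their latent sign vectors are independent and uniform, exactly as under the null. The total variation distance between the mixture and the null is therefore at most $I^2/J=1/10$.

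It remains to bound $W_2(P,Q)$ for each list. Define $U(x)\in\mathbb R^K$ by
\[
U_k(x)=\frac1N\sum_j\sin(2\pi Kx_j)\,1\{x_j\in\text{bin }k\}.
\]
Under $f_\sigma^{\otimes N}$, the coordinate $U_k$ has mean $\sigma_k/(4K)$ and variance at most $1/(2KN)$. Hence
\[
\E\|U-\sigma/(4K)\|_{\ell^1}\le\{K/(2N)\}^{1/2}\le1/64 .
\]
Put $G(x)=\min_l\|U(x)-\sigma^l/(4K)\|_{\ell^1}$. Then $QG\le1/64$.

By Hoeffding's inequality, a uniform $\sigma$ is within Hamming distance $K/4$ of the list with probability at most $Je^{-K/8}\le1/2$. Otherwise $\|\sigma-\sigma^l\|_{\ell^1}/(4K)\ge1/8$ for all $l$. Therefore $PG\ge1/16-1/64$, and $PG-QG\ge1/32$.

Finally, $|G(x)-G(x')|\le2\pi KN^{-1}\sum_j|x_j-x'_j|\le2\pi K|x-x'|/\sqrt N$. It follows that $W_2^2(P,Q)/N\ge(64\pi K)^{-2}$. Since $K=O(\log I)$, Le Cam's method gives (c). \qed

\end{document}
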